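\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{A short variational approach to convex control of linear backward
stochastic partial differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Meng, Shen and Shi obtained optimal controls for linear backward stochastic
evolution equations with random coefficients by solving the stochastic
Hamiltonian system with the method of continuation. We solve this system by
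minimizing one convex functional. As in their work, the equation is coercive,
the costs are convex and differentiable with quadratic growth, and the
Hamiltonian has a state-independent minimizer that yields a Lipschitz drift.
Their strong monotonicity assumption is not needed. The resulting feedback
control is optimal whenever it is admissible, and it is then the only optimal
control if the minimizer of the Hamiltonian is unique. An example shows that
neither proviso can be omitted, even under the original assumptions. Two
linear-quadratic problems illustrate the results.
\end{abstract}

\section{Introduction}

We study a controlled backward stochastic partial differential equation, written
as a backward stochastic evolution equation (BSEE) in a Gelfand triple
$V\subset H\subset V^*$:
\begin{equation}\label{state}
\left\{
\begin{aligned}
dy(t)&=[A(t)y(t)+B(t)z(t)+D(t)u(t)+G(t)]\,dt+z(t)\,dW(t),\\
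y(T)&=\xi .
\end{aligned}
\right.
\end{equation}
The control $u(\cdot)$ takes values in a Hilbert space $U$ and is chosen to
minimize
\begin{equation}\label{cost}
J(u(\cdot))=\E\bigg[\int_0^T l(t,y(t),z(t),u(t))\,dt+h(y(0))\bigg].
\end{equation}
All coefficients may be random. The operator $A$ is coercive, and $l,h$ are
convex and differentiable with quadratic growth. Maximum principles for such
problems are due to Meng and Shi \cite{MS}. Meng, Shen and Shi \cite{MSS}
addressed existence, assuming that the Hamiltonian is minimized at a point
$\gamma(D^*k)$ that does not depend on the state, and that
$k\mapsto D\gamma(D^*k)$ is Lipschitz. Their Theorem 3.1 asserts unique
solvability of the Hamiltonian system, and their Theorem 3.2 identifies
$\gamma(D^*k)$ as the unique optimal control. The purpose of this paper is to
give a simpler proof.

One way to solve a Hamiltonian system is the method of continuation of Hu and
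Peng \cite{HP95} and Peng and Wu \cite{PW}. The system is joined to a simpler
one by a family of auxiliary equations, and a contraction estimate is proved
uniformly along the family. This is the route of \cite{MSS}; see \cite{GM} for
a related boundary control problem. Recently, Keyworth \cite{Key} and Meynard
\cite{Mey} recast finite-dimensional forward-backward systems as equations for
monotone operators on a space of processes. Both impose Lipschitz conditions on
the coefficients of the adjoint equation, and existence in \cite{Key} is again
proved by continuation.

A second way is convex analysis, which goes back to Rockafellar
\cite{R70,R71} for deterministic problems and to Bismut \cite{Bis} for
stochastic ones. Sun and Wang \cite{SW} used a Hilbert space method for
finite-dimensional backward linear-quadratic problems, and \cite[Lemma
2.1]{Mey} minimizes a cost that is strongly convex in the control. We follow
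this second way. However, one cannot simply minimize $J$: under the assumptions
of \cite{MSS} it need not be coercive, and it may have no minimizer
(Example \ref{ex:counter}).

The stochastic Hamiltonian system is
\begin{equation}\label{HS}
\left\{
\begin{aligned}
dk(t)&=-[A^*(t)k(t)+l_y(t,y(t),z(t),u(t))]\,dt\\
&\quad-[B^*(t)k(t)+l_z(t,y(t),z(t),u(t))]\,dW(t),\\
dy(t)&=[A(t)y(t)+B(t)z(t)+D(t)u(t)+G(t)]\,dt+z(t)\,dW(t),\\
k(0)&=-h_y(y(0)),\qquad y(T)=\xi,\qquad u(t)=\gamma(D^*(t)k(t)).
\end{aligned}
\right.
\end{equation}
Our observation is that a state-independent minimizer forces the minimized
Hamiltonian to split into a convex function of $(y,z)$ and a concave function
of $k$, apart from the bilinear term $(Bz,k)_H$. With the drift $v=Du$ as the
unknown, \eqref{HS} then reads
\[
k=F'(v),\qquad v=\Phi'(k),
\]
where $F$ is convex and $\Phi$ is concave. One minimization solves this pair of
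equations. That step is a standard case of Fenchel--Rockafellar duality
\cite{ET}, and we include its short proof. We need no auxiliary family, no
estimate for a coupled system, no strong monotonicity and no Lipschitz condition
on $l_y,l_z,h_y$. From stochastic analysis we quote only the solvability of
uncoupled linear equations and It\^o's formula. No result of \cite{MS} or
\cite{MSS} is used.

Theorem \ref{thm:HS} below contains \cite[Theorem 3.1]{MSS}. The statement of
\cite[Theorem 3.2]{MSS} needs a qualification. Its proof takes for granted that
$\gamma(D^*k)$ is admissible and that no other control minimizes the
Hamiltonian. Neither fact follows from the printed assumptions, and both
existence and uniqueness can fail. Theorem \ref{thm:OC} makes these two points
explicit and gives the asserted conclusion in every case in which it is true
(Remark \ref{rem:full}).

Section 2 states the problem and the assumptions, and introduces $F$ and
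$\Phi$. Section 3 proves the two theorems. Section 4 contains examples, and
Section 5 concludes.

\section{Preliminaries and problem formulation}

Fix $T\in(0,\infty)$. Let $W$ be a one-dimensional Brownian motion on a complete
probability space, with augmented natural filtration $\{\mathscr F_t\}$ and
predictable $\sigma$-field $\mathscr P$. For a separable Hilbert space $E$, let
$M^2(E)$ be the Hilbert space of predictable $E$-valued processes with
$\E\int_0^T\|\varphi(t)\|_E^2dt<\infty$. Let $S^2(E)$ be the space of continuous
adapted processes with $\E\sup_t\|\varphi(t)\|_E^2<\infty$.

Let $V,H,U$ be real separable Hilbert spaces, with $V$ continuously and densely
embedded in $H$. The pairing $\langle\cdot,\cdot\rangle$ between $V^*$ and $V$
extends $(\cdot,\cdot)_H$, and derivatives in $y$ and $k$ are represented
through it. We write
\[
X=M^2(V),\qquad X^*=M^2(V^*),\qquad
[v,k]=\E\int_0^T\langle v(t),k(t)\rangle\,dt\quad(v\in X^*,\ k\in X).
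\]
The set of admissible controls is $\cA=M^2(U)$, and the Hamiltonian is
\[
\cH(t,y,z,u,k)=(B(t)z+D(t)u,k)_H+l(t,y,z,u).
\]
The following four conditions are called {\bf Assumption B}. They are required
for almost every $(t,\omega)$, with constants independent of $(t,\omega)$.

\begin{enumerate}
\item[\bf(B.1)] $\xi\in L^2(\Omega,\mathscr F_T;H)$ and $G\in M^2(H)$. The
processes $B$ and $D$, with values in $\mathscr L(H,H)$ and $\mathscr L(U,H)$,
are predictable and bounded.

\item[\bf(B.2)] $A$ is a bounded predictable $\mathscr L(V,V^*)$-valued process,
and for some $\alpha>0$ and $\lambda\in\R$,
\[
\langle A(t)y,y\rangle+\lambda\|y\|_H^2\ge\alpha\|y\|_V^2,\qquad y\in V.
\]

\item[\bf(B.3)] $l$ is $\mathscr P\otimes\mathscr B(V\times H\times
U)$-measurable and $h$ is $\mathscr F_0\otimes\mathscr B(H)$-measurable. They
are convex, continuous and G\^ateaux differentiable in $(y,z,u)$ and in $y$,
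respectively, and
\begin{gather*}
|l|+\|l_y\|_{V^*}^2+\|l_z\|_H^2\le C(1+\|y\|_V^2+\|z\|_H^2+\|u\|_U^2),\\
|h|+\|h_y\|_H^2\le C(1+\|y\|_H^2).
\end{gather*}

\item[\bf(B.4)] There is a map $\gamma:U\to U$ such that, for all
$(y,z,k)\in V\times H\times V$,
\[
\cH(t,y,z,\gamma(D^*(t)k),k)=\min_{u\in U}\cH(t,y,z,u,k),
\]
and $\Gamma(t,k):=D(t)\gamma(D^*(t)k)$ satisfies
$\|\Gamma(t,k_1)-\Gamma(t,k_2)\|_H\le C\|k_1-k_2\|_V$. The map $\gamma$ may also
depend on $(t,\omega)$, provided that $u^0:=\gamma(0)$ belongs to $\cA$.
\end{enumerate}

\begin{remark}\label{rem:A}
Assumption A of \cite{MSS} implies Assumption B. Conditions (B.1)--(B.4)
restate or weaken (A.1)--(A.3) and (A.5) there, and the strong monotonicity
condition (A.4) is omitted. The only point to check is that $h$ is defined on
$V$ in \cite{MSS}, whereas $y(0)$ lies in $H$. For $\|y\|_V=1$, conditions (A.4)
and (A.3) give
\[
0<c\le(h_y(y)-h_y(0),y)_H\le C\|y\|_H .
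\]
So Assumption A forces $V=H$ with equivalent norms, and (B.3) follows.
Assumption B also allows $V\ne H$.
\end{remark}

We use three standard facts, valid under (B.1) and (B.2).

\begin{enumerate}
\item[\bf(L.1)] For $v\in X^*$, the BSEE
\begin{equation}\label{back}
dy=[Ay+Bz+v+G]\,dt+z\,dW,\qquad y(T)=\xi,
\end{equation}
has a unique solution $(y^v,z^v)\in M^2(V)\times M^2(H)$. Moreover
$y^v\in S^2(H)$, and $v\mapsto(y^v(0),y^v,z^v)$ is affine and continuous into
$L^2(\Omega;H)\times M^2(V)\times M^2(H)$. See \cite{HP91} and
\cite[Proposition 3.2]{DM}.

\item[\bf(L.2)] For $a\in X^*$, $b\in M^2(H)$ and
$k_0\in L^2(\Omega,\mathscr F_0;H)$, the equation
\[
dk=-[A^*k+a]\,dt-[B^*k+b]\,dW,\qquad k(0)=k_0,
\]
has a unique solution $k\in X$, and $k\in S^2(H)$. See \cite{KR}.

\item[\bf(L.3)] If $x_i\in X\cap S^2(H)$ and $dx_i=a_i\,dt+b_i\,dW$ with
$a_i\in X^*$ and $b_i\in M^2(H)$, $i=1,2$, then It\^o's formula \cite{KR} gives
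\[
\E(x_1(T),x_2(T))_H-\E(x_1(0),x_2(0))_H
=[a_1,x_2]+[a_2,x_1]+\E\int_0^T(b_1,b_2)_H\,dt .
\]
\end{enumerate}

Thus each $u\in\cA$ has the state $(y^{Du},z^{Du})$, and $J(u)$ is finite.

\begin{problem}\label{prob}
Minimize $J$ over $\cA$.
\end{problem}

Two lemmas take the place of the maximum principles. Set
\[
f(t,y,z)=l(t,y,z,u^0(t)),\qquad g(t,k)=\int_0^1(\Gamma(t,sk),k)_H\,ds .
\]

\begin{lemma}\label{lem:split}
Under Assumption B, the functions $g$ and $\Gamma$ are predictable, $g(t,\cdot)$
is concave with derivative $\Gamma(t,\cdot)$, and
\begin{equation}\label{split}
\min_{u\in U}\big\{l(t,y,z,u)+(D(t)u,k)_H\big\}=f(t,y,z)+g(t,k).
\end{equation}
Every minimizer $u$ satisfies $D(t)u=\Gamma(t,k)$. Moreover,
\begin{equation}\label{deriv}
(l_y,l_z)(t,y,z,\gamma(D^*(t)k))=(f_y,f_z)(t,y,z).
\end{equation}
\end{lemma}

\begin{proof}
Fix $(t,\omega,y,z)$ and let $m(k)$ be the minimum in \eqref{split}. As a minimum
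of affine functions, $m$ is concave. Using the minimizer for $k$ as a competitor
for $k'$, and conversely, we get
\[
(\Gamma(t,k'),k'-k)_H\le m(k')-m(k)\le(\Gamma(t,k),k'-k)_H .
\]
Since $\Gamma(t,\cdot)$ is continuous, $m'=\Gamma(t,\cdot)$. Hence
$m(k)=m(0)+g(t,k)$, and $m(0)=f(t,y,z)$. This is \eqref{split}. The minimum
equals the infimum over a countable dense subset of $U$, so $g$ is predictable,
and so is its derivative.

If $u$ is a minimizer for $k$, then $k'\mapsto l(t,y,z,u)+(D(t)u,k')_H-m(k')$ is
nonnegative and vanishes at $k$. Its derivative $D(t)u-\Gamma(t,k)$ there is
therefore zero. Finally, by \eqref{split}, the difference
$l(t,y,z,\gamma(D^*(t)k))-f(t,y,z)$ does not depend on $(y,z)$, which gives
\eqref{deriv}.
\end{proof}

For $v\in X^*$ and $k\in X$, define
\[
F(v)=\E\bigg[\int_0^Tf(t,y^v(t),z^v(t))\,dt+h(y^v(0))\bigg],\qquad
\Phi(k)=\E\int_0^Tg(t,k(t))\,dt ,
\]
and let $k^v\in X$ be the solution, given by (L.2), of the adjoint equation
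\begin{equation}\label{adj}
\left\{
\begin{aligned}
dk&=-[A^*k+f_y(t,y^v,z^v)]\,dt-[B^*k+f_z(t,y^v,z^v)]\,dW,\\
k(0)&=-h_y(y^v(0)).
\end{aligned}
\right.
\end{equation}

\begin{lemma}\label{lem:grad}
Under Assumption B, $F:X^*\to\R$ is convex, and $\Phi:X\to\R$ is concave and
bounded on bounded sets. Both are G\^ateaux differentiable, with
\[
F'(v)=k^v,\qquad\Phi'(k)=\Gamma(\cdot,k(\cdot)).
\]
\end{lemma}

\begin{proof}
We may differentiate under the integral signs by dominated convergence: for a
convex or concave function $\varphi$ and $0<|s|\le1$, the quotient
$(\varphi(s)-\varphi(0))/s$ lies between $\varphi(0)-\varphi(-1)$ and
$\varphi(1)-\varphi(0)$. The claims on $\Phi$ thus follow from Lemma
\ref{lem:split} and the bound $\|\Gamma(t,k)\|_H\le C(\|u^0(t)\|_U+\|k\|_V)$.

By (B.3) and (L.1), $F$ is finite and convex. Given $w\in X^*$, put
$(\eta,\zeta)=(y^{v+w}-y^v,z^{v+w}-z^v)$, so that
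$d\eta=[A\eta+B\zeta+w]\,dt+\zeta\,dW$ and $\eta(T)=0$. With the derivatives of
$f$ and $h$ evaluated along $(y^v,z^v)$,
\[
\frac{d}{ds}F(v+sw)\Big|_{s=0}
=\E\bigg[\int_0^T\big\{\langle f_y,\eta\rangle+(f_z,\zeta)_H\big\}\,dt
+(h_y,\eta(0))_H\bigg]=[w,k^v].
\]
The last equality is (L.3) for $\eta$ and $k^v$, in which the terms containing
$A$ and $B$ cancel.
\end{proof}

\section{Main Results}

We first state the solvability of the Hamiltonian system and derive its
consequence for Problem \ref{prob}. The proof of solvability closes the section.

\begin{theorem}\label{thm:HS}
Under Assumption B, system \eqref{HS} has exactly one solution
$(\bar k,\bar y,\bar z)$ in $M^2(V)\times M^2(V)\times M^2(H)$.
\end{theorem}

\begin{theorem}\label{thm:OC}
Let Assumption B hold, and suppose that $\bar u:=\gamma(D^*\bar k)$ is
admissible, as is the case when $\gamma:U\to U$ is Borel with linear growth.
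Then $(\bar u;\bar y,\bar z)$ is an optimal pair of Problem \ref{prob}. A control
$u\in\cA$ is optimal if and only if
\begin{equation}\label{mincond}
\cH(t,\bar y(t),\bar z(t),u(t),\bar k(t))
=\min_{u'\in U}\cH(t,\bar y(t),\bar z(t),u',\bar k(t))
\quad\text{for a.e.\ }(t,\omega).
\end{equation}
Every optimal control satisfies $Du=D\bar u$ and has the state
$(\bar y,\bar z)$. In particular, the optimal pair is unique if the minimizer in
{\rm(B.4)} is unique or if $D(t)$ is injective almost everywhere.
\end{theorem}

\begin{proof}
Put $\bar v=\Gamma(\cdot,\bar k)$ and
$J_*=F(\bar v)+\Phi(\bar k)-[\bar v,\bar k]$. By \eqref{HS} and \eqref{deriv},
$(\bar y,\bar z)=(y^{\bar v},z^{\bar v})$ and $\bar k=F'(\bar v)$. For $u\in\cA$
with state $(y,z)$, formula \eqref{split} gives the identity
\begin{align*}
J(u)-J_*&=\big\{F(Du)-F(\bar v)-[Du-\bar v,\bar k]\big\}\\
&\quad+\E\int_0^T\Big\{\cH(t,y,z,u,\bar k)
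-\min_{u'\in U}\cH(t,y,z,u',\bar k)\Big\}\,dt .
\end{align*}
Both terms are nonnegative, the first by convexity of $F$. If the second
vanishes, or if \eqref{mincond} holds, then $Du=\bar v$ by Lemma
\ref{lem:split}. In that case $(y,z)=(\bar y,\bar z)$ and the first term
vanishes. Hence
\begin{equation}\label{verif}
J(u)\ge J_*\text{ for all }u\in\cA,
\quad\text{with equality if and only if \eqref{mincond} holds.}
\end{equation}
Since $\bar u$ is admissible and satisfies \eqref{mincond} by (B.4), all
assertions follow.
\end{proof}

\begin{remark}\label{rem:full}
An optimal control is admissible by definition. So Theorem \ref{thm:OC} shows
that the conclusion of \cite[Theorem 3.2]{MSS} holds \emph{if and only if}
$\bar u$ is admissible and no other admissible control satisfies
\eqref{mincond}. Example \ref{ex:counter} shows that each of these conditions
can fail under the assumptions of \cite{MSS}.
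\end{remark}

It remains to prove Theorem \ref{thm:HS}. The next lemma holds for any real
Hilbert space $X$, with $[\cdot,\cdot]$ the pairing between $X^*$ and $X$.

\begin{lemma}\label{lem:saddle}
Let $F:X^*\to\R$ be convex, and let $\Phi:X\to\R$ be concave and bounded on
bounded sets. If both are G\^ateaux differentiable, then exactly one pair
$(v,k)\in X^*\times X$ satisfies
\begin{equation}\label{pair}
k=F'(v),\qquad v=\Phi'(k).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Existence.} Let $\Psi(v)=\sup_{k\in X}\{\Phi(k)-[v,k]\}$. By concavity,
\begin{equation}\label{attain}
\text{the supremum is attained at $k$ if and only if $v=\Phi'(k)$.}
\end{equation}
Both $F$ and $\Psi$ are suprema of continuous affine functions, so $F+\Psi$ is
weakly lower semicontinuous. It is finite at $\Phi'(0)$. It is also coercive:
restricting the supremum to the ball of radius $r=\|F'(0)\|+1$ gives
\[
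F(v)+\Psi(v)\ge F(0)-\|F'(0)\|\,\|v\|+r\|v\|+\inf_{\|k\|\le r}\Phi(k)
\ge\|v\|-C .
\]
Therefore $F+\Psi$ has a minimizer $v$. Put $k=F'(v)$ and $w=\Phi'(k)$. For
$0<s\le1$, minimality and the convexity of $\Psi$ yield
\[
0\le F(v+s(w-v))-F(v)+s\big(\Psi(w)-\Psi(v)\big).
\]
Divide by $s$, let $s\downarrow0$, and apply \eqref{attain} to $w$:
\[
\Psi(v)\le\Psi(w)+[w-v,k]=\Phi(k)-[v,k].
\]
So the supremum defining $\Psi(v)$ is attained at $k$, and $v=\Phi'(k)$ by
\eqref{attain}.

\emph{Uniqueness.} Let $L(v,k)=F(v)+\Phi(k)-[v,k]$. If $(v_i,k_i)$, $i=1,2$,
satisfy \eqref{pair}, then $v_i$ minimizes $L(\cdot,k_i)$ and $k_i$ maximizes
$L(v_i,\cdot)$. Thus
\[
L(v_1,k_1)\le L(v_2,k_1)\le L(v_2,k_2)\le L(v_1,k_2)\le L(v_1,k_1).
\]
All these numbers are equal, so $k_1$ also maximizes $L(v_2,\cdot)$. Hence
$v_2=\Phi'(k_1)=v_1$, and then $k_2=F'(v_2)=k_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:HS}]
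By \eqref{deriv}, a triple $(k,y,z)$ solves \eqref{HS} if and only if it solves
\eqref{back} and \eqref{adj} with $v=\Gamma(\cdot,k)$. By Lemma \ref{lem:grad},
this means that $(v,k)$ satisfies \eqref{pair} and $(y,z)=(y^v,z^v)$. Lemma
\ref{lem:saddle} provides exactly one such triple.
\end{proof}

\begin{remark}
In the proof in \cite{MSS}, the argument $u(t)$ of $l_y$ and $l_z$ is held fixed.
If one reads \eqref{HS} in that way, with a prescribed $u\in\cA$ in the forward
equation and the drift $\Gamma(t,k)$ in the backward one, Theorem \ref{thm:HS}
still holds. It suffices to replace $f$ by $l(t,y,z,u(t))$ in $F$ and in
\eqref{adj}.
\end{remark}

\section{Examples}

We return to the two linear-quadratic problems of \cite{MSS}, and then show why
the provisos in Theorem \ref{thm:OC} are needed.

\begin{example}\label{ex:LQ}
Assume (B.1) and (B.2), and let
\[
l(t,y,z,u)=\langle M(t)y,y\rangle+(Q(t)z,z)_H+(N(t)u,u)_U,
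\qquad h(y)=(h_0y,y)_H .
\]
Here $M,Q,N$ are bounded predictable processes with values in
$\mathscr L(V,V^*)$, $\mathscr L(H,H)$ and $\mathscr L(U,U)$, and
$h_0\in\mathscr L(H,H)$. Suppose that all four are symmetric and nonnegative, and
that $N\ge\delta I$ for some $\delta>0$. Then Assumption B holds with
$\gamma(p)=-\frac12N^{-1}(t)p$, and the minimizer of the Hamiltonian is unique.
The process
\[
\bar u(t)=-\tfrac12N^{-1}(t)D^*(t)\bar k(t)
\]
is admissible, so it is the unique optimal control. Unlike in \cite{MSS}, the
weights $M$, $Q$ and $h_0$ may be degenerate.
\end{example}

\begin{example}
Let $\Lambda\subset\R^d$ be a bounded open set, $V=H_0^1(\Lambda)$ and
$H=U=L^2(\Lambda)$. Take $\xi$ and $G$ as in (B.1), $D=I$, and
\[
A(t)\phi=-\partial_i(a^{ij}\partial_j\phi)-b^i\partial_i\phi-c\phi,
\qquad B(t)\psi=\nu\psi ,
\]
where $a^{ij},b^i,c,\nu$ are bounded
$\mathscr P\otimes\mathscr B(\Lambda)$-measurable functions and $(a^{ij})$ is
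uniformly elliptic. Then \eqref{state} is a Dirichlet problem for a backward
stochastic parabolic equation, and (B.2) is G{\aa}rding's inequality. By Example
\ref{ex:LQ}, the cost
\[
\E\int_\Lambda y^2(0,x)\,dx+\E\int_0^T\!\!\int_\Lambda(y^2+z^2+u^2)\,dx\,dt
\]
has the unique minimizer $\bar u(t,x)=-\frac12\bar k(t,x)$. Since $V\ne H$, this
problem lies outside Assumption A as printed (Remark \ref{rem:A}), but
Assumption B covers it.
\end{example}

\begin{example}\label{ex:counter}
Let $V=H=\R$, $U=\R^2$, $A=B=G=0$ and $Du=u_1$. With the closed convex set
$K=\{u:u_2\ge u_1^2\}$, put
\[
l=\tfrac12\big(y^2+z^2+u_1^2+\operatorname{dist}(u,K)^2\big),\qquad
h=\tfrac12y^2,\qquad\gamma(p)=(-p_1,p_1^2).
\]
The function $\frac12\operatorname{dist}(\cdot,K)^2$ is convex and $C^1$, and its
gradient at $u$ has norm at most $|u|$. The minimizers of the Hamiltonian are the
points with $u_1=-k$ and $u_2\ge k^2$, and $\Gamma(t,k)=-k$. So all of
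(A.1)--(A.5) in \cite{MSS} hold. System \eqref{HS} reads
\[
dk=-y\,dt-z\,dW,\qquad dy=-k\,dt+z\,dW,\qquad k(0)=-y(0),\qquad y(T)=\xi,
\]
and its solution has $\bar y(t)=-\bar k(t)=e^{t-T}\E[\xi\mid\mathscr F_t]$.

\emph{Failure of uniqueness.} If $\xi=0$, the constant controls $(0,0)$ and
$(0,1)$ both have cost zero, so both are optimal.

\emph{Failure of existence.} Let $\xi$ be $\mathscr F_{T/2}$-measurable with
$\E\xi^2<\infty=\E\xi^4$. Condition \eqref{mincond} requires
$u_2(t)\ge e^{2(t-T)}\xi^2$ for a.e.\ $t\in[T/2,T]$, which no admissible control
satisfies. Statement \eqref{verif} was proved without assuming $\bar u\in\cA$, so
$J>J_*$ on $\cA$. On the other hand, let $v_n=\max\{-n,\min\{\bar y,n\}\}$. Then
$v_n\to\bar y=\bar v$ in $M^2(\R)$, and (L.1) gives
\[
J\big((v_n,v_n^2)\big)=F(v_n)+\tfrac12\|v_n\|_{M^2(\R)}^2
\longrightarrow F(\bar v)+\tfrac12\|\bar v\|_{M^2(\R)}^2=J_* .
\]
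The infimum of $J$ is therefore $J_*$, and it is not attained.
\end{example}

\section{Conclusion}

Under Assumption B, the state-independent minimizer turns the Hamiltonian system
into the saddle point equations of a convex-concave functional. A single
minimization then replaces the method of continuation, and strong monotonicity
plays no part. The solution yields an optimal control when the feedback
$\gamma(D^*\bar k)$ is admissible. This control is then unique exactly when no
other admissible control minimizes the Hamiltonian along the solution.

\end{document}
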